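# The Limits of Fast Rate Conditions in Statistical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein's condition suffices for learning at rate $n^{-1}$, and so does the strong central condition together with the witness condition. We determine how far these assumptions can be weakened for selection from a finite class with possibly unbounded losses. We consider all *regular* conditions: nondegenerate requirements on the law of each excess loss that are preserved by mixtures and conditional expectations.

A regular condition allows fast rates if and only if it implies the witness condition and one *half* of Bernstein's condition, in which a single tail is controlled at each dyadic scale. Different halves can be incompatible. No countable list of sufficient conditions covers them all, and no algorithm is faster than $n^{-2/3}$ under all of them, even for two hypotheses with bounded losses.

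This lower bound is exact. Under every regular condition, one and the same algorithm comes within a factor 32 of the accuracy that a learner who knows the condition can guarantee with $m$ data points and two hypotheses. For $N$ hypotheses and confidence $1-\delta$ it uses $O(m\log N+m^{3/2}\log(1/\delta))$ data points. For large $m$ and $\delta\le 1/16$ this order cannot be improved.

## 1. Introduction

Choosing among several hypotheses can take far less data when something is known about how their losses compare. This work asks which knowledge of this kind makes learning fast, and what it costs not to have it.

An example shows what is at stake. One hypothesis always incurs a small loss $b$. Another incurs loss 1 with unknown probability $q$, and loss 0 otherwise. If $q=b\pm b^2$, the wrong choice costs $b^2$ on average, and order $b^{-3}$ observations are needed to tell the two cases apart. With $n$ observations we may therefore lose order $n^{-2/3}$.

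Let $X$ be the loss of the worse hypothesis minus that of the better one. Write $\mathbb P[\cdot]$ for expectation and $X_\pm=\max\{\pm X,0\}$. In the two cases we have, respectively,

$$\mathbb P[X_-^2]\le \mathbb P[X]\qquad\text{and}\qquad \mathbb P[X_+^2]\le \mathbb P[X].$$

We will see that, for losses in $[0,1]$, a learner who is promised either inequality achieves the rate $n^{-1}$. The example shows that a learner who is only promised that one of the two holds does not.

The known conditions behave differently. Bernstein's condition bounds the whole second moment of the excess loss by a multiple of its mean. For bounded losses it gives fast rates for Empirical Risk Minimization (ERM) [Bartlett and Mendelson, 2006], and it is equivalent to the strong central condition [Van Erven et al., 2015]. For unbounded losses, Audibert [2009] obtained fast rates from Bernstein's condition, and Grünwald and Mehta [2020] obtained them from the strong central and witness conditions. Tournament procedures for heavy-tailed problems also rest on Bernstein-type assumptions [Lugosi and Mendelson, 2020, Mendelson, 2026].

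Pérez Ortiz [2018] studied excess losses with exponentially small left tails and showed that a moment condition restores the equivalence of Bernstein's and the strong central condition. Grünwald et al. [2023, Theorem 24] developed this equivalence further. Pérez Ortiz proposed a complete characterization of fast rates as the goal, and posed three questions. Do other conditions give fast rates? Are Bernstein's and the central condition necessary? Can a second moment bound replace the witness condition?

Within the Bernstein family, ignorance is cheap: for bounded losses ERM needs to know neither the constant nor the exponent, and similar adaptation is possible online [Koolen et al., 2016]. The closest negative result we know is that of Arlot and Bartlett [2011, Theorem 2], who rule out adaptation to margin constants that vary between non-nested models. None of these works determines the totality of conditions that give fast rates, or the cost of adapting to all of them.

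We do both for regular conditions (Definition 2.2.1), which include Bernstein's, the central and the witness condition. Throughout, the class is finite, the algorithm must output one of its members, and rates are worst-case over all problems that satisfy the condition. The contributions are the following.

1. A regular condition gives fast rates if and only if it implies the witness condition and a *half-Bernstein* condition (Theorem 4.2.1). Some half-Bernstein conditions are strictly weaker than Bernstein's, even for bounded losses.

2. Under any regular condition that gives fast rates, the excess losses that satisfy the moment and left tail assumptions of Pérez Ortiz also satisfy Bernstein's and the strong central condition (Corollary 4.2.3). With Remark 4.2.4 and Counterexample 4.3.2, this answers the three questions for regular conditions.

3. No countable family of fast rate conditions covers all the regular ones (Theorem 4.3.3). In particular, there is no weakest one.

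4. For $N$ hypotheses and confidence $1-\delta$ with $\delta\le1/16$, the best rate that one algorithm can have under all regular fast rate conditions is
$$\min\Big\{1,\ \frac{\log N}{n}+\Big(\frac{\log(1/\delta)}{n}\Big)^{2/3}\Big\},$$
up to a factor depending on the condition (Theorem 5.1.1 and Corollary 5.2.2). The cost of ignorance is thus additive and independent of $N$, while ERM can be as slow as $(\log N/n)^{2/3}$. The upper bound comes from a result for every regular condition, fast or not, with absolute constants and no tail assumption beyond integrability (Theorem 5.2.1).

Chapter 2 fixes the setting. Chapter 3 shows that the new conditions are sufficient, and Chapter 4 that they are necessary. Chapter 5 treats learning when the condition is unknown. Appendix A contains a chaining bound.

## 2. Basic Theory

### 2.1. Learning Problems and Conditions

A problem consists of a class $\mathcal H$ of $N\ge2$ hypotheses, iid data $Z_1,Z_2,\dots$ and integrable losses $\ell(h)=\ell(h,Z)$. Given a minimizer $h^*$ of the expected loss, the excess loss is $\varepsilon(h)=\ell(h)-\ell(h^*)$, and $E(h)=\mathbb P[\varepsilon(h)]$. Empirical means are denoted by $\mathbb P_n$. An algorithm sees the table of losses $\ell(h,Z_i)$, may randomize, and outputs $\hat h\in\mathcal H$.

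A *condition* is a set $\mathcal C$ of laws on $\mathbb R$ with finite nonnegative mean. We write $X\in\mathcal C$ when the law of $X$ belongs to $\mathcal C$. A problem satisfies $\mathcal C$ if, for some minimizer $h^*$, we have $\varepsilon(h)\in\mathcal C$ for all $h$. One condition implies another if it is contained in it. In the following examples the constants are part of the condition.

**Condition 1 (Bernstein).** $\mathbb P[X^2]\le B\,\mathbb P[X]$, where $B>0$.

**Condition 2 (Strong Central).** $\mathbb P[e^{-\eta X}]\le1$, where $\eta>0$.

**Condition 3 (Witness at level $u$).** $\mathbb P[\min\{X,u\}]\ge c\,\mathbb P[X]$, where $u>0$ and $0<c\le1$.

Grünwald and Mehta [2020] use $X\mathbb 1\{X\le u\}$ in place of $\min\{X,u\}$. Their form implies ours. Ours implies theirs with constants $2u/c$ and $c/2$, because $x\le(x-u)/(1-c/2)$ for $x>2u/c$.

**Definition 2.1.1.** Let $r_{\mathcal C}(m)\in[0,\infty]$ be the infimum of all $r$ for which some algorithm with $m$ data points satisfies $\mathbb P\{E(\hat h)>r\}\le1/4$ on every two-hypothesis problem that satisfies $\mathcal C$. The algorithm may depend on $\mathcal C$. We call $\mathcal C$ *fast* if $r_{\mathcal C}(m)=O(1/m)$.

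### 2.2. Regular Conditions

**Definition 2.2.1.** A condition $\mathcal C$ is *regular* if

- (R1) it contains the point mass $\delta_0$ and is closed under finite mixtures;
- (R2) whenever $X\in\mathcal C$, on any probability space, every conditional expectation of $X$ is in $\mathcal C$;
- (R3) some $X\in\mathcal C$ has positive mean and is negative with positive probability.

By (R1), pooling two populations with the same best hypothesis preserves the condition. By (R2), so does averaging out noise. Requirement (R3) excludes only the degenerate conditions under which all hypotheses tie or $h^*$ is best at every data point.

Any family of constraints $\mathbb P[G(X)]\le0$, with $G$ convex and $G(0)\le0$, satisfies (R1) and (R2). This covers Conditions 1–3, the bounds $|X|\le1$ and $\mathbb P[X_+^2]\le 1$, and the left tail assumption

$$\mathbb P[e^{-\eta_0X}]\le M_0,\qquad \eta_0>0,\ M_0\ge1.\tag{2.1}$$

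Finite intersections of these also satisfy (R3): for small $b>0$, let $X=b$ with probability $3/4$ and $X=-b$ otherwise.

We use (R2) as follows. If $P\in\mathcal C$ and $\pi\le P$ is a nonzero positive measure, we may *collapse* $\pi$, that is, move all its mass to its barycenter, without leaving $\mathcal C$. To see this, take $X\sim P$ and an event $A$ with $\mathbb P\{A\mid X\}=(d\pi/dP)(X)$, and condition on $(\mathbb 1_A,X\mathbb 1_{A^c})$.

### 2.3. Testing Inequalities

The two error probabilities of a test between laws $Q$ and $Q'$ sum to at least $1-\mathrm{TV}$, where TV is their total variation distance. With $\rho=\int\sqrt{dQ\,dQ'}$ and KL their Kullback–Leibler divergence,

$$\mathrm{TV}\le\sqrt{1-\rho^2},\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad 1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}}\tag{2.2}$$

[see Tsybakov, 2009, Section 2.4].

## 3. Toward Weaker Conditions

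### 3.1. Half of Bernstein's Condition

For a sequence of signs $s=(s_1,s_2,\dots)\in\{-1,1\}^{\mathbb N}$, define

$$R_s(x)=\sum_{k\ge1}2^{-k}\,(s_kx-2^{-k})_+ .$$

This function is convex, nonnegative and 1-Lipschitz, and $R_s(0)=0$. The sum $R_s(x)+R_s(-x)$ does not depend on $s$. It equals $\frac23x^2$ at $|x|=1,\frac12,\frac14,\dots$ and is linear in between. Hence

$$\tfrac23x^2\le R_s(x)+R_s(-x)\le x^2\qquad(|x|\le1).\tag{3.1}$$

So $R_s$ is half of a square, and $s_k$ selects the tail that is counted at scale $2^{-k}$. If $s$ and $s'$ agree in their first $k\ge0$ places, then

$$|R_s(x)-R_{s'}(x)|\le2^{-k}|x|.\tag{3.2}$$

**Condition 4 (Half-Bernstein at level $u$).** For a fixed sign sequence $s$ and a constant $B\ge1$, the variable $\bar X=\min\{X/u,1\}$ satisfies

$$\mathbb P[R_s(\bar X)]\le B\,\mathbb P[\bar X].$$

### 3.2. Expected Excess Loss Bound

We compare hypotheses in pairs through a bounded transform of their loss difference, an idea used by Audibert and Catoni [2011] and Baraud et al. [2017]. Our transform lets the uncontrolled half of the square count in favor of $h^*$. Let $y_u(g,h)$ be $(\ell(g)-\ell(h))/u$ clipped to $[-1,1]$, and put

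$$\phi_s(y)=4By+R_s(-y)-2R_s(y).$$

By (3.1), for $|y|\le1$,

$$\phi_s(y)+\phi_s(-y)\le-\tfrac23y^2.\tag{3.3}$$

**Lemma 3.2.1.** *Let $B\ge1$, $\gamma\ge0$ and $\eta=1/(54B^2)$. Let $V\le1$ be integrable and satisfy*

$$\mathbb P[R_s(V)]\le B(\mathbb P[V]+\gamma).\tag{3.4}$$

*Then $Y=\max\{V,-1\}$ satisfies $\log\mathbb P[e^{-\eta\phi_s(Y)}]\le-\eta B(\mathbb P[V]-3\gamma)$.*

*Proof.* We have $Y\ge V$ and $R_s(Y)\le R_s(V)$. By (3.1),

$$\mathbb P[\phi_s(Y)]\ge4B\,\mathbb P[V]+\tfrac23\mathbb P[Y^2]-3\mathbb P[R_s(V)]\ge B(\mathbb P[V]-3\gamma)+\tfrac23\mathbb P[Y^2].$$

Also $|\phi_s(Y)|\le6B|Y|$. Apply $e^{-z}\le1-z+z^2$, valid for $|z|\le1$, to $z=\eta\phi_s(Y)$. The terms in $\mathbb P[Y^2]$ cancel because $36B^2\eta=2/3$. □

**Theorem 3.2.2.** *Suppose that $V(h)=\min\{\varepsilon(h)/u,1\}$ satisfies (3.4) for every $h$, and let $\nu(h)=\mathbb P[V(h)]$. Let $\hat h$ maximize the score $\min_g\mathbb P_n[\phi_s(y_u(g,h))]$ over $h$. With probability at least $1-\delta$,*

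$$\nu(\hat h)\le7\gamma+108B\,\frac{\log(N/\delta)}n .$$

*In particular, under Conditions 3 and 4 at the same level $u$, with probability at least $1-\delta$,*

$$E(\hat h)\le\frac{108\,uB}{c}\,\frac{\log(N/\delta)}n.$$

*Proof.* Put $z=\log(N/\delta)/(\eta n)$. By the lemma, Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\mathbb P_n[\phi_s(y_u(h,h^*))]\ge B\nu(h)-3B\gamma-z\quad\text{for all }h.$$

Inequality (3.4) forces $\nu(h)\ge-\gamma$, so the score of $h^*$ is at least $-4B\gamma-z$. Therefore $\mathbb P_n[\phi_s(y_u(h^*,\hat h))]\ge-4B\gamma-z$. Add this to the display at $h=\hat h$ and use (3.3). This gives $0\ge B\nu(\hat h)-7B\gamma-2z$. For the last claim, take $\gamma=0$ and use $E(h)\le u\nu(h)/c$. □

**Example 3.2.3.** Suppose only that $\mathbb P[X_+^2]\le B_0\mathbb P[X]$, with no assumption on the left tail. Take $u=B_0$ and $s\equiv1$. Since $(x-u)_+\le x_+^2/(4u)$, Condition 3 holds with $c=3/4$. Since $R_s(\bar X)\le X_+^2/u^2$, Condition 4 holds with $B=4/3$. The resulting bound is $192B_0\log(N/\delta)/n$.

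## 4. Relation Among Conditions

We now show that Chapter 3 accounts for all regular fast conditions, and then that its conditions cannot be merged into one.

### 4.1. What Learnability Implies

For a finite positive measure $\sigma$ on $\mathbb R$, let $\check\sigma$ be its reflection about 0, and put

$$\mu(\sigma)=\int x\,d\sigma,\qquad D(\sigma)=\sigma(\mathbb R)-\int\sqrt{d\sigma\,d\check\sigma}.$$

The functional $D$ is homogeneous and, by the Cauchy–Schwarz inequality, subadditive. Moreover, $D(\sigma)\le\sigma(\mathbb R)$ and $D(\delta_0)=0$.

The next lemma is Le Cam's two-point argument. Combining such a bound with convex duality is an idea of Donoho and Liu [1991] and Juditsky and Nemirovski [2009]. Here (R2) will turn the dual solution into an explicit tail inequality.

**Lemma 4.1.1.** *Let $\mathcal C$ be regular, $t=1/(8m)$ and $r=r_{\mathcal C}(m)<\infty$. Then $t\mu(P)\le r(t+D(P))$ for all $P\in\mathcal C$.*

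*Proof.* Suppose first that $D(P)\le t$, and let $X\sim P$. The problems with loss vectors $(0,X)$ and $(0,-X)$ both satisfy $\mathcal C$. They have opposite optimal hypotheses, and a wrong choice costs $\mu(P)$. The laws of their samples have $\rho\ge(1-t)^m\ge7/8$, so $\mathrm{TV}<1/2$. Every algorithm therefore errs with probability above $1/4$ on one of them, and $\mu(P)\le r$.

If $D(P)>t$, apply this to $\lambda P+(1-\lambda)\delta_0$ with $\lambda=t/D(P)$. □

**Theorem 4.1.2.** *Let $\mathcal C$ be regular, $t=1/(8m)$ and $r=r_{\mathcal C}(m)$. Suppose that some member of $\mathcal C$ has mean greater than $r$. Then there are $u\in2^{\mathbb Z}$ and a sign sequence $s$ such that every $X\in\mathcal C$ satisfies, with $\bar X=\min\{X/u,1\}$,*

$$\mathbb P[X]\le32mr\,(\mathbb P[\bar X]+t),\tag{4.1}$$

$$\mathbb P[R_s(\bar X)]\le32\,(\mathbb P[\bar X]+t).\tag{4.2}$$

*Proof.* The assumption and Lemma 4.1.1 give $0<r<\infty$.

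*Step 1: the level.* Define

$$f(w)=\sup\Big\{\tfrac tr\mu(P)-D(\sigma):\ P\in\mathcal C,\ 0\le\sigma\le P,\ \mu(P-\sigma)=w\Big\}.$$

By (R1), the feasible values of $w$ form an interval on which $f$ is concave. By (R3), zero is an interior point of this interval.

If $\mu(P-\sigma)=0$, collapsing $P-\sigma$ gives a law $P'\in\mathcal C$ with $\mu(P')=\mu(P)$ and $D(P')\le D(\sigma)$. So $f(0)\le t$ by Lemma 4.1.1. It follows that $f$ is finite on the interval and has a supergradient $a$ at zero. Thus

$$\tfrac tr\mu(P)\le t+D(\sigma)+a\,\mu(P-\sigma)\qquad(P\in\mathcal C,\ 0\le\sigma\le P).\tag{4.3}$$

Taking $\sigma=0$ and $\mu(P)>r$ shows that $a>0$. Choose $u\in2^{\mathbb Z}$ with $2\le au<4$. After dividing all losses by $u$, we may assume that $u=1$ and $2\le a<4$.

*Step 2: the right tail.* Fix $X\sim P\in\mathcal C$. Let $\nu=\mathbb P[\bar X]$, let $\sigma_1$ be the restriction of $P$ to $(1,\infty)$, and let $p$ be its mass. Then $\mu(P-\sigma_1)=\nu-p$, so (4.3) gives

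$$0\le\tfrac tr\mathbb P[X]\le t+p+a(\nu-p)\le t+a\nu.$$

Since $t+a\nu\ge0$,

$$t+a\nu\le\tfrac4a(t+a\nu)\le4\nu+2t.\tag{4.4}$$

This proves (4.1).

*Step 3: the two tails overlap little.* Put

$$T_\pm(v)=\mathbb P[(\pm X-v)_+\mathbb 1\{X\le1\}],\qquad b_k=\min\{T_+(2^{-k}),T_-(2^{-k})\},\qquad d_k=b_k-b_{k-1}.$$

Then $b_0=0$. Also $0\le d_k\le2^{-k}$, because $T_\pm$ are nonincreasing and 1-Lipschitz. Choose $J$ with $m<4^J\le4m$, and let $W=\sum_{k=1}^J2^{-k}d_k$. The nearly symmetric measure

$$\sigma_2=\sum_{k=1}^J2^{k-1}d_k\big[(1+2^{-k})\delta_{2^{-k}}+(1-2^{-k})\delta_{-2^{-k}}\big]$$

has mass at most $4mW$, and

$$\mu(\sigma_2)=W,\qquad D(\sigma_2)=\sum_{k=1}^J2^kd_k\big(1-\sqrt{1-4^{-k}}\big)\le W.$$

We build $\sigma_2$ out of $P$. Each of its two atoms at $\pm2^{-k}$ has absolute first moment at most $d_k$. The restrictions of $P$ to $(2^{-k},1]$ and to $(-\infty,-2^{-k})$ each have absolute first moment at least $b_k=d_1+\dots+d_k$. So for $k=1,\dots,J$ in turn, we can take from what remains of each restriction a piece with the same first moment as the corresponding atom.

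The piece lies farther from zero than the atom, so its mass is no larger. Make up the difference with mass at zero. Collapsing the padded piece then yields the atom.

The total padding is at most $4mW$. Put $\lambda=1/(1+4mW)$ and start from $\lambda(P+4mW\delta_0)\in\mathcal C$. The collapses produce $P'\in\mathcal C$ with $\mu(P')=\lambda\mu(P)$ and $P'\ge\lambda(\sigma_1+\sigma_2)$. Now (4.3) gives

$$0\le t+\lambda(p+W)+a\lambda(\nu-p-W).$$

Since $t/\lambda=t+W/2$ and $a\ge2$, this and (4.4) yield $p+W/2\le4\nu+2t$.

We have $\mathbb P[(\pm\bar X-v)_+]\le T_\pm(v)+p$ for $v\ge0$, and

$$\sum_{k\ge1}2^{-k}b_k=2\sum_{k\ge1}2^{-k}d_k\le2W+\tfrac23\,4^{-J}\le2W+\tfrac{16}3t.$$

Therefore

$$\sum_{k\ge1}2^{-k}\min_\pm\mathbb P[(\pm\bar X-2^{-k})_+]\le2W+p+\tfrac{16}3t\le16(\nu+t).\tag{4.5}$$

*Step 4: one sign sequence for all laws.* For $w\in[0,1]^{\mathbb N}$ and $X\sim P\in\mathcal C$, let

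$$F(w,P)=\sum_{k\ge1}2^{-k}\,\mathbb P\big[w_k(\bar X-2^{-k})_++(1-w_k)(-\bar X-2^{-k})_+\big]-16(\mathbb P[\bar X]+t).$$

By the minimax theorem of Fan [1953], $\min_w\sup_PF=\sup_P\min_wF$ whenever $F$ is convex and continuous in $w$ on a compact convex set, and concave in $P$ on a convex set. Our $F$ is affine in each argument and continuous in $w$ for the product topology. By (4.5), there is thus one $w$ with $F(w,P)\le0$ for all $P\in\mathcal C$.

Let $s_k=1$ if $w_k\ge1/2$, and $s_k=-1$ otherwise. This rounding costs at most a factor 2, which proves (4.2). □

### 4.2. The Characterization

**Theorem 4.2.1.** *For a regular condition $\mathcal C$, the following are equivalent.*

1. *$\mathcal C$ is fast.*
2. *For some $u,c,B$ and $s$, the condition $\mathcal C$ implies the witness condition and the half-Bernstein condition at level $u$.*
3. *There are an algorithm and a constant $K$ such that, for all $n,N,\delta$ and every problem with $N$ hypotheses that satisfies $\mathcal C$, we have $E(\hat h)\le K\log(N/\delta)/n$ with probability at least $1-\delta$.*

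*Proof.* Theorem 3.2.2 shows that 2 implies 3, and 3 clearly implies 1.

Assume 1, say $mr_{\mathcal C}(m)\le K$ for large $m$. Let $X_0$ be as in (R3). For large $m$ its mean exceeds $r_{\mathcal C}(m)$, so Theorem 4.1.2 provides $u_m$ and $s^{(m)}$. In particular,

$$0<\mathbb P[X_0]\le32K\Big(\mathbb P[\min\{X_0/u_m,1\}]+\frac1{8m}\Big).$$

The right side would tend to $-\infty$ along a subsequence with $u_m\to0$, and to $0$ along one with $u_m\to\infty$. Hence $u_m$ takes finitely many values. Pass to a subsequence on which $u_m=u$ and $s^{(m)}$ converges coordinatewise to some $s$. Using (3.2), take limits in (4.1) and (4.2). This gives statement 2 with $c=u/(32K)$ and $B=32$. □

Every half of the square controls the first absolute moment, whatever the signs.

**Lemma 4.2.2.** *If $V\le1$ is integrable, then $\mathbb P|V|\le|\mathbb P[V]|+6\sqrt{\mathbb P[R_s(V)]}$ for every $s$.*

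*Proof.* Let $z=\mathbb P[R_s(V)]$. For either sign, $\mathbb P|V|\le|\mathbb P[V]|+2\mathbb P[(\pm V)_+]$. If $z>1$, use $V_+\le1$. Otherwise use

$$\mathbb P[(s_kV)_+]\le2^{-k}+2^kz,$$

choosing $k\ge1$ with $\sqrt z/2\le2^{-k}<\sqrt z$, or letting $k\to\infty$ if $z=0$. □

The moment condition of Pérez Ortiz [2018, Section 4.2] requires, for fixed $q>1$ and $\kappa$, that

$$\|X\|_{2q}\le\kappa\|X\|_2<\infty.\tag{4.6}$$

It is not itself regular. Its effect is to remove the difference between a half and the whole.

**Corollary 4.2.3.** *Let $\mathcal C$ be regular and fast.*

1. *There is a $B'$ such that $(\mathbb P|X|)^2\le B'\,\mathbb P[X]$ for all $X\in\mathcal C$.*
2. *The members of $\mathcal C$ that satisfy (4.6) satisfy Bernstein's condition with a common constant.*
3. *Those that also satisfy (2.1) satisfy the strong central condition with a common $\eta$.*

*Proof.* Take $u,c,B,s$ from Theorem 4.2.1 and write $\mu=\mathbb P[X]$. Then $\mu\le u/c$ and $0\le\mathbb P[\bar X]\le\mu/u$. By Lemma 4.2.2,

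$$\mathbb P|X|=\mu+2\mathbb P[X_-]\le\mu+2u\,\mathbb P|\bar X|\le3\mu+12\sqrt{uB\mu},$$

which proves 1. Hölder's inequality and (4.6) give $\|X\|_2\le\kappa^{q/(q-1)}\|X\|_1$, which proves 2.

For 3 we follow Pérez Ortiz [2018, Theorem 4.2.3]. If $\eta\le\eta_0(1-1/q)$, Taylor's theorem and Hölder's inequality give

$$\mathbb P[e^{-\eta X}]\le1-\eta\mu+\tfrac12\eta^2\,\mathbb P[X^2e^{\eta X_-}]\le1-\eta\mu+\tfrac12\eta^2\kappa^2(1+M_0)\mathbb P[X^2].$$

By 2, this is at most 1 for a small $\eta$ that does not depend on $X$. □

**Remark 4.2.4.** A second moment bound cannot replace the witness condition. The strong central condition together with $\mathbb P[X_+^2]\le1$ is regular. It admits the variable that equals $t^{-1/2}$ with probability $t=1/(8m)$ and is zero otherwise. Lemma 4.1.1 then gives $r_{\mathcal C}(m)\ge\frac12(8m)^{-1/2}$.

**Remark 4.2.5.** Requirement (R2) cannot be dropped. The laws on $\{-\frac12,0,1\}$ with nonnegative mean satisfy (R1) and (R3). They form a fast condition, since with two hypotheses any nonzero loss difference reveals $h^*$. Yet they include a nondegenerate law with mean zero, which violates Corollary 4.2.3.

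### 4.3. There Is No Weakest Condition

We first make the example from the introduction quantitative.

**Lemma 4.3.1.** *Let $0<v\le1$, $0<b\le1/4$ and $0<\Delta\le b/2$. Consider two hypotheses with losses $vb$ and $v\xi$, where $\xi$ is Bernoulli.*

- *In problem $(-)$, $\xi$ has mean $b+\Delta$, and the worse hypothesis has excess loss $X=v(\xi-b)\ge-vb$.*
- *In problem $(+)$, $\xi$ has mean $b-\Delta$, and the worse hypothesis has excess loss $X=v(b-\xi)\le vb$.*

*In both, $\mathbb P[X]=v\Delta$ and $\mathbb P|X|\le3vb$. For any algorithm with $n$ data points, the larger of its two error probabilities exceeds $\frac14e^{-6n\Delta^2/b}$. It exceeds $1/4$ if $n\le b/(12\Delta^2)$.*

*Proof.* The claims about $X$ are immediate. Bounding KL by the $\chi^2$ divergence for each observation, the two samples satisfy

$$\mathrm{KL}\le\frac{4n\Delta^2}{(b+\Delta)(1-b-\Delta)}\le\frac{4n\Delta^2}{b(1-b)}<\frac{6n\Delta^2}b.$$

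Apply (2.2). □

**Counterexample 4.3.2.** Define

$$\mathcal C_\pm=\{X:\ |X|\le1,\ \mathbb P[X_\pm^2]\le\mathbb P[X]\}.$$

Both conditions are regular. By (3.1), they imply Conditions 3 and 4 with $u=c=B=1$ and $s\equiv\pm1$. So each gives the bound $108\log(N/\delta)/n$.

With $v=1$ and $\Delta=b^2$, problem $(\pm)$ satisfies $\mathcal C_\pm$. Its excess loss has mean $b^2$ and second moment at least $b/3$. Letting $b\to0$, we see that neither condition implies Bernstein's condition with any constant. By the equivalence for bounded losses [Van Erven et al., 2015], neither implies the strong central condition.

Letting the signs alternate in long blocks gives uncountably many incompatible conditions.

**Theorem 4.3.3.** *For every sequence $\mathcal C_1,\mathcal C_2,\dots$ of fast conditions, there is a regular fast condition, consisting of laws on $[-1,1]$, that implies none of them.*

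*Proof.* For $\omega\in\{-1,1\}^{\mathbb N}$, let $s^\omega_k=\omega_j$ when $j^2\le k<(j+1)^2$. The condition

$$\mathcal C^\omega=\{X:\ |X|\le1,\ \mathbb P[R_{s^\omega}(X)]\le\mathbb P[X]\}$$

is regular, and it is fast by Theorem 3.2.2.

Fix $j$ and take $v=2^{-j^2}$, $b=4^{-j}$ and $\Delta=3vb^2$ in Lemma 4.3.1. The problem whose sign is $\omega_j$ satisfies $\mathcal C^\omega$. Indeed, the terms of $R_{s^\omega}(X)$ with $k<j^2$ vanish because $|X|\le v$. Those with $j^2\le k<(j+1)^2$ vanish because $\omega_jX\le vb\le2^{-k}$. The remaining terms sum to at most $vb|X|$, whose mean is at most $3v^2b^2=\mathbb P[X]$.

Now suppose that $\omega_j\ne\omega'_j$, and put $n_j=\lfloor b/(12\Delta^2)\rfloor$. With $n_j$ data points, any algorithm has $E(\hat h)=v\Delta$ with probability above $1/4$ on a problem that satisfies $\mathcal C^\omega$ or $\mathcal C^{\omega'}$. Moreover, $n_jv\Delta\sim4^j/36\to\infty$.

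Hence no algorithm, defined for all sample sizes, has the rate $O(1/n)$ of Definition 2.1.1 under both conditions if $\omega$ and $\omega'$ differ infinitely often. Each algorithm therefore has this rate under at most countably many $\mathcal C^\omega$. So each $\mathcal C_i$ contains at most countably many of them, while there are uncountably many $\omega$. □

## 5. Learning When the Condition Is Unknown

### 5.1. The Lower Bound

**Theorem 5.1.1.** *Let $n\ge1$, $N\ge2$ and $0<\delta\le1/16$. For every algorithm there is a problem with $N$ hypotheses and losses in $[0,1]$, satisfying $\mathcal C_+$ or $\mathcal C_-$, on which with probability greater than $\delta$*

$$E(\hat h)\ge\frac1{16}\min\Big\{1,\ \max\Big\{\frac{\log N}n,\Big(\frac{\log(1/\delta)}n\Big)^{2/3}\Big\}\Big\}.$$

*Proof.* For the term in $\delta$, use Lemma 4.3.1 with

$$v=1,\qquad \Delta=b^2,\qquad b=\min\Big\{\frac14,\Big(\frac{\log(1/\delta)}{12n}\Big)^{1/3}\Big\}.$$

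Add copies of the first hypothesis until there are $N$. On one of the two problems, $E(\hat h)=b^2$ with probability greater than $\sqrt\delta/4\ge\delta$.

The term in $N$ is standard. Choose $h^*$ uniformly at random and give it loss zero. Give the other hypotheses independent Bernoulli losses with mean $q=\min\{1/2,\log N/(4n)\}$. Both conditions hold. Each of these hypotheses shows only zeros with probability $(1-q)^n\ge N^{-1/2}$. So at least one does with probability at least $1-e^{-(N-1)/\sqrt N}>1/2$.

Given the data, $h^*$ is uniform among the hypotheses that show only zeros. Thus, for some choice of $h^*$, we have $E(\hat h)=q$ with probability above $1/4$. □

**Remark 5.1.2.** ERM does not attain this bound. Take $v=1$, $\Delta=b^2$ and an irrational $b\le1/4$ with $12nb^3\le\log N$, so that empirical ties cannot occur. By Lemma 4.3.1, one of the two excess losses satisfies $\mathbb P\{\mathbb P_n[X]<0\}>\frac14N^{-1/2}$. Give $h^*$ loss zero, and give the other hypotheses independent copies of this $X$ as losses. ERM then errs with probability above $1/7$, at a cost $b^2$ that can be taken of order $\min\{1,(\log N/n)^{2/3}\}$.

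### 5.2. A Matching Algorithm

The algorithm first keeps the hypotheses that look optimal for *some* sign sequence. Two such hypotheses must be close if their sequences begin alike. The retained set therefore has the structure of a binary tree, and a second comparison within it is cheap. The level is chosen by the method of Lepski [1990].

Fix $m\ge1$ and put $t=1/(8m)$. Use $\phi_s$ with $B=32$. Split $2n$ data points into two halves, with empirical means $\mathbb P_n$ and $\mathbb P_n'$. For each level $v\in2^{\mathbb Z}$:

1. Call $h$ a *candidate* if some sign sequence $s$ satisfies $\mathbb P_n[\phi_s(y_v(g,h))]\ge-130t$ for all $g\in\mathcal H$. Fix one such $s$ as the *label* of $h$.
2. Say that a candidate $h$ *survives* if $\mathbb P'_n[y_v(g,h)]\ge-2t$ for all candidates $g$.

Since $\phi_s(y)\ge-130y_-$, a hypothesis $h$ survives at level $v$ whenever

$$\mathbb P_n[y_v(g,h)_-]\le t\quad\text{and}\quad\mathbb P_n'[y_v(g,h)_-]\le t\qquad\text{for all }g.\tag{5.1}$$

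In particular, every hypothesis survives at all sufficiently high levels. The output $\hat h$ minimizes

$$\inf\{v\in2^{\mathbb Z}:\ h\text{ survives at every level}\ge v\}.$$

The only parameter of the algorithm is $m$.

**Theorem 5.2.1.** *There is an absolute constant $C$ with the following property. Let $m\ge1$, $N\ge2$, $0<\delta\le1/2$ and*

$$n\ge C\big(m\log N+m^{3/2}\log(1/\delta)\big).\tag{5.2}$$

*For every regular condition $\mathcal C$ and every problem with $N$ hypotheses that satisfies it, the algorithm has $E(\hat h)\le32\,r_{\mathcal C}(m)$ with probability at least $1-\delta$.*

*Proof.* We may assume that some member of $\mathcal C$ has mean above $r=r_{\mathcal C}(m)$, since otherwise there is nothing to prove. Take $u$ and $s$ from Theorem 4.1.2. Put $\Lambda=nt$, so that

$$\Lambda\ge\tfrac C8\big(\log N+\sqrt m\log(1/\delta)\big).\tag{5.3}$$

We will show that $h^*$ survives at every level $2^ju$ with $j\ge0$, and that all survivors at level $u$ are good.

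*Step 1: raising the level.* Let $V_j(h)=\min\{\varepsilon(h)/(2^ju),1\}$ and $e_j(h)=\mathbb P[V_j(h)]+t$. We drop the argument $h$ in this step. Write $V_j=2^{-j}V_0+U$, where $U\ge0$. Then

$$e_j\ge2^{-j}e_0+\mathbb P[U],$$

and $e_0\ge0$ by (4.2).

Let $s^j$ consist of $j$ ones followed by $s$. Since $V_0\le1$, we have $R_{s^j}(2^{-j}V_0)=4^{-j}R_s(V_0)$. The Lipschitz property and (4.2) give

$$\mathbb P[R_{s^j}(V_j)]\le32\cdot4^{-j}e_0+\mathbb P[U]\le32e_j.\tag{5.4}$$

Lemma 4.2.2 gives $\mathbb P|V_0|\le e_0+t+34\sqrt{e_0}$. Therefore

$$\mathbb P|V_j|\le2^{-j}\mathbb P|V_0|+\mathbb P[U]\le e_j+t+34\sqrt{2^{-j}e_j}.\tag{5.5}$$

*Step 2: very high levels.* Let $j_0$ be the least integer with $2^{j_0}\ge12N/(t\delta)$. By (5.3), $1\le j_0\le\Lambda$ if $C$ is large.

Since $V_0(h)\le1$ and $\mathbb P[V_0(h)]\ge-t$, we have $\mathbb P[V_0(h)_-]\le2$. By Markov's inequality, outside an event of probability $\delta/3$, all $2N$ empirical means of the variables $V_0(h)_-$ are at most $2^{j_0}t$. Then (5.1) holds for $h^*$ at every level $2^ju$ with $j\ge j_0$.

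*Step 3: the first half of the data.* Let $0\le j<j_0$ and write $Y_g=y_{2^ju}(g,h^*)=\max\{V_j(g),-1\}$. By (5.4), Lemma 3.2.1 applies with $B=32$ and $\gamma=t$. Since $\mathbb P[V_j(g)]\ge-t$, it gives

$$\mathbb P\big\{\mathbb P_n[\phi_{s^j}(Y_g)]<-130t\big\}\le e^{-2\eta\Lambda}.$$

Any variable $W$ with values in $[0,1]$ satisfies $\mathbb P[e^W]\le e^{2\mathbb P[W]}$ and $\mathbb P[e^{-W}]\le e^{-\mathbb P[W]/2}$. So for $y=y_{2^ju}(g,h)$, each of the inequalities

$$\mathbb P_n|y|\le2\mathbb P|y|+t,\qquad \mathbb P[y^2]\le2\mathbb P_n[y^2]+t\tag{5.6}$$

fails with probability at most $e^{-\Lambda/2}$.

A union bound over $j,g,h$ has total probability at most $3\Lambda N^2e^{-2\eta\Lambda}$, which is at most $\delta/3$ for large $C$. We now condition on a first half for which, at all these levels, $h^*$ is a candidate and (5.6) holds for all pairs. The candidates and their labels are then fixed.

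Let $g,h$ be candidates at level $2^ju$ whose labels agree in the first $k$ places, and put $y=y_{2^ju}(g,h)$. Add the candidate inequality for $h$ against $g$ to that for $g$ against $h$. By (3.2) and (3.3),

$$\tfrac23\mathbb P_n[y^2]\le3\cdot2^{-k}\,\mathbb P_n|y|+260t.$$

The clipped differences satisfy $|y|\le|Y_g|+|Y_h|$ and $|Y_g-Y_h|\le2|y|$. With (5.6), this gives, for an absolute constant $A_0$,

$$\mathbb P[(Y_g-Y_h)^2]\le A_0\big(2^{-k}(\mathbb P|Y_g|+\mathbb P|Y_h|)+t\big).\tag{5.7}$$

*Step 4: the second half of the data.* For $0\le j<j_0$ and $i\ge0$, put

$$b=2^it,\qquad M=1+(2^jb)^{-1/2}.$$

Consider the candidates $g$ at level $2^ju$ with $e_j(g)\le b$. By (5.5), they satisfy $\mathbb P[Y_g^2]\le\mathbb P|Y_g|\le34bM$. Together with (5.7), this verifies the assumptions of Lemma A.0.1 with an absolute constant $A$. So there is an absolute $c_1>0$ such that all these candidates satisfy

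$$\mathbb P'_n[Y_g]\ge\mathbb P[Y_g]-b/4,\tag{5.8}$$

except with probability $4e^{-2c_1nb/M}+Ne^{-2c_1nb}$.

Now $nb=2^i\Lambda$ and $2nb/M\ge\min\{2^i\Lambda,\ 2^{(3i+j)/2}\Lambda\sqrt t\}$. The exceptional probabilities therefore sum to at most

$$(N+4)\Lambda\sum_{i\ge0}e^{-c_12^i\Lambda}+4\sum_{i,j\ge0}\exp\big(-c_12^{(3i+j)/2}\Lambda\sqrt t\big).$$

By (5.3), $\Lambda\ge\frac C8\log(N/\delta)$ and $\Lambda\sqrt t\ge\frac C{24}\log(1/\delta)$. For large $C$, each series is at most twice its first term, and the total is at most $\delta/3$.

*Step 5: conclusion.* With probability at least $1-\delta$, none of the three exceptional events occurs. For a candidate $g$ at level $2^ju$ with $j<j_0$, use (5.8) with the least $i\ge0$ such that $b=2^it\ge e_j(g)$. Then $b\le2e_j(g)+t$ and $\mathbb P[Y_g]\ge e_j(g)-t$. Hence

$$\mathbb P'_n[Y_g]\ge\tfrac12e_j(g)-2t\ge-2t.\tag{5.9}$$

Together with Step 2, this shows that $h^*$ survives at every level $\ge u$. By its definition, $\hat h$ does too.

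Comparing $\hat h$ with the candidate $h^*$ at level $u$ gives $\mathbb P'_n[Y_{\hat h}]\le2t$. By (5.9), $e_0(\hat h)\le8t=1/m$. Finally, (4.1) gives $E(\hat h)\le32r$. □

**Corollary 5.2.2.** *There is one algorithm, depending only on $n$, $N$ and $\delta\le1/2$, with the following property. For every regular fast condition $\mathcal C$ there is a constant $K_{\mathcal C}$ such that, on every problem satisfying $\mathcal C$, with probability at least $1-\delta$,*

$$E(\hat h)\le K_{\mathcal C}\min\Big\{1,\ \frac{\log N}n+\Big(\frac{\log(1/\delta)}n\Big)^{2/3}\Big\}.$$

*Proof.* By Theorem 4.2.1, the means in $\mathcal C$ are bounded, and so is $mr_{\mathcal C}(m)$. Use the largest $m$ that satisfies (5.2) with $\lfloor n/2\rfloor$ in place of $n$. Then $1/m$ is at most a constant times $\log N/n+(\log(1/\delta)/n)^{2/3}$. If no such $m$ exists, this sum is bounded below by an absolute constant, and any output will do. □

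**Remark 5.2.3.** Both terms in (5.2) are needed. We have $r_{\mathcal C_\pm}(m)\le225/m$. Suppose that an algorithm guarantees $E(\hat h)\le Kr_{\mathcal C}(m)$, with probability at least $1-\delta$, under both of these conditions. If $m>3600K$ and $\delta\le1/16$, Theorem 5.1.1 forces (5.2) with a constant depending on $K$.

By contrast, a learner who knows the regular condition $\mathcal C$ attains $36r_{\mathcal C}(m)$ with $O(m\log(N/\delta))$ data points. This follows from Theorem 4.1.2 and Theorem 3.2.2 with $\gamma=t$.

## 6. Conclusion

For regular conditions and finite classes, we have found the point at which the known fast rate conditions can no longer be weakened. The witness condition must stay. Of Bernstein's condition, one tail must stay at each scale. The choice of tails is information that the learner cannot recover at the fast rate, and lacking it costs an additive term of order $n^{-2/3}$. At fixed confidence, this cost is absorbed once $\log N$ is of order $n^{1/3}$.

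The necessity results concern guarantees that follow from the laws of the individual excess losses alone. A particular loss function, or permission to predict outside the class, can give fast rates for other reasons.

**Open Questions**

1. Does Theorem 5.2.1 extend to infinite classes, with a local entropy in place of $\log N$?
2. What replaces Theorem 4.2.1 for conditions that are not closed under mixtures?

## A. Chaining Along Sign Sequences

The following is the classical chaining argument [see Boucheron et al., 2013, Chapter 13], with nets given by the prefixes of the labels.

**Lemma A.0.1.** *For each $A\ge1$ there is a $c_A>0$ with the following property. Let $b>0$ and $M\ge1$. Consider at most $N$ functions of $Z$ with values in $[-1,1]$, each labeled by a sign sequence. Suppose that each satisfies $\mathbb P[Y^2]\le AbM$, and that*

$$\mathbb P[(Y-Y')^2]\le Ab(2^{-k}M+1)$$

*whenever the labels of $Y$ and $Y'$ agree in their first $k\ge0$ places. Then*

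$$\mathbb P\Big\{\max_Y\,(\mathbb P-\mathbb P_n)[Y]>b/4\Big\}\le4e^{-c_Anb/M}+Ne^{-c_Anb}.$$

*Proof.* Choose an integer $K\ge0$ with $M\le2^K\le2M$. For each prefix of length $k\le K$ that occurs among the labels, select one function with that prefix. Let $\pi_kY$ be the function selected for the prefix of $Y$. Then

$$Y=\pi_0Y+\sum_{k=1}^K(\pi_kY-\pi_{k-1}Y)+(Y-\pi_KY).$$

For $0\le k\le K$, the term of order $k$ ranges over at most $2^k$ functions, each with second moment at most $4Ab2^{-k}M$. The last term ranges over at most $N$ functions, each with second moment at most $2Ab$. All terms are bounded by 2 in absolute value. For such a function $f$, Bernstein's inequality gives

$$\mathbb P\{(\mathbb P-\mathbb P_n)[f]>z\}\le\exp\Big(-\frac{nz^2}{2\mathbb P[f^2]+3z}\Big).$$

Use $z=b/(16(k+1)^2)$ at order $k$, and $z=b/8$ for the last term. These values sum to less than $b/4$.

At order $k$ the denominator is at most $10Ab2^{-k}M$. Since $\inf_k2^k/(k+1)^5>0$, the probability is at most $\theta^{k+1}$, where $\theta=e^{-c_Anb/M}$ and $c_A$ is small enough. For the last term it is at most $e^{-c_Anb}$.

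If $\theta>1/4$, the claim is trivial. Otherwise $\sum_k2^k\theta^{k+1}\le2\theta$, and a union bound finishes the proof. □

## Popular Summary

When two options are almost equally good, it takes a great deal of data to find the better one. Prior knowledge about how the options differ can reduce this amount sharply. For a broad and natural family of assumptions, we describe exactly which ones do so. Some of them call for opposite decisions on nearly identical data, so no method can make full use of all of them. If an informed learner needs $m$ observations to choose between two options, an uninformed one may need about $m^{3/2}$ for comparable accuracy, and about that many always suffice.
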